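\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\SReg}{\mathrm{SReg}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\epsilon}

\title{On a short regret analysis of weakly consistent pricing\\ in repeated posted-price auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who repeatedly posts prices to one strategic buyer with a fixed private valuation and a discount rate $\g$. Drutsa proved that the algorithm prePRRFES, which never lowers its price and does not know the horizon $T$, has strategic regret $O(\log\log T)$ when $\g>(\sqrt5-1)/2$. First, we give a short self-contained proof of this theorem, with the same algorithm, parameters and constants. It consists of one lemma, which says that away from the horizon the buyer has only two ways to respond to a price, and a count of what these responses cost. Second, the same proof shows that the rate $O(\log\log T)$ needs no penalization rounds and is attainable for all $\g>1/2$. No algorithm with non-decreasing prices has sublinear regret when $\g\le1/2$.
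\end{abstract}

\section{Introduction}

In online advertising, an auction often attracts only one bidder, and its reserve price then acts as a take-it-or-leave-it offer~\cite{ARS,MM}. When the same bidder returns many times, the seller can try to learn his valuation. The bidder knows this and may turn down a profitable offer in order to pay less later.

We work in the model of Amin, Rostamizadeh and Syed~\cite{ARS}. The seller commits to a pricing algorithm, and a buyer with a fixed valuation responds so as to maximize his discounted surplus. For this model, Drutsa~\cite{D17,D18} constructed an algorithm, prePRRFES, that never lowers its price and has regret $O(\log\log T)$ without knowing the horizon $T$. This answered a question from~\cite{WWW} about weakly consistent algorithms. His proof combines several statements on pricing trees, a property of optimal strategies taken from~\cite{WWW}, and a case analysis of the last phase of the game.

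Our goal is a simpler proof of that theorem at its full strength, and this is \emph{our first contribution} (Lemma~\ref{lem} and Th.~\ref{th:general}). We set aside a bounded number of final rounds and give up all revenue in them. In the rest of the game, the buyer keeps the price strictly below his valuation, and he delays a purchase only when the price is already close to it. The regret can be read off from this description.

\emph{The second contribution} is a by-product. We measure the cost of a delay against truthful play, and this comparison works for any number of penalization rounds, including none. As a result, non-decreasing prices are compatible with sublinear regret exactly when $\g\in(1/2,1)$, and one algorithm that does not depend on $\g$ covers the whole range treated in~\cite{D17} (Sec.~\ref{sec:nopen}).

\section{Preliminaries}

\subsection{Setup of the game}

A buyer has a valuation $v\in[0,1]$ and a discount rate $\g\in(0,1)$. In round $t=1,\dots,T$ he is offered a price $p_t\ge0$, which he accepts ($a_t=1$) or rejects ($a_t=0$). A horizon-independent \emph{algorithm} $\A$ computes $p_t$ deterministically from $a_1,\dots,a_{t-1}$. The buyer knows $\A$ and $T$ and follows an \emph{optimal strategy}, that is, a sequence $(a_t)$ maximizing $\sum_{t=1}^T\g^{t-1}a_t(v-p_t)$. The \emph{strategic regret} is
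\[
\SReg(T,\A,v,\g):=\sum_{t=1}^T(v-a_tp_t).
\]
Our results hold for every optimal strategy, so ties may be broken arbitrarily.

\subsection{Notations and auxiliary definitions}

We call $v-p_t$ the \emph{gap} in round $t$. A round adds its gap to the regret if the buyer accepts, and adds $v$ if he rejects. In either case it adds at most $v$.

An algorithm is \emph{weakly consistent}~\cite{WWW} if two conditions hold at every offer of a price $p$: (a)~if accepting it changes the price, then no price after that acceptance is below $p$; (b)~if rejecting it changes the price, then no price after that rejection is above $p$.

\subsection{Background on pricing algorithms}
\label{sec:background}

The increments $\e_l:=2^{-2^l}$, $l\ge0$, come from the search of Kleinberg and Leighton~\cite{KL} against a truthful buyer. Mohri and Mu\~noz Medina~\cite{MM} added \emph{penalization} rounds, which repeat a rejected price. Drutsa~\cite{WWW} added \emph{exploitation} rounds, which remove the dependence on $T$. The algorithm prePRRFES~\cite[Sec.~4.3]{D17} uses all three. Given an integer $r\ge1$ and a function $g$, it starts with the price $p=0$ in phase $l=0$ and repeats the following \emph{block}:
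\begin{quote}
Offer $p$ until it is accepted, but at most $r$ times. If it is accepted, set $p:=p+\e_l$. Otherwise, offer $p$ in $g(l)$ exploitation rounds, ignore the answers, and set $l:=l+1$.
\end{quote}
The price never falls and does not change after a rejection, so prePRRFES is weakly consistent. The theorem we reprove is the following.

\begin{theorem}[{Drutsa~\cite[Th.~2]{D17}}]
\label{th:drutsa}
Let $\g\in\big((\sqrt5-1)/2,1\big)$ and $\varkappa>(1-\g)/(\g^2+\g-1)$. Put
\[
b:=1+\frac{\varkappa\g}{1+\varkappa},\qquad
r:=\big\lceil\log_\g\big((1-\g)b\big)\big\rceil,\qquad
G:=\Big\lceil\log_\g\Big(1-\frac1{\g b}\Big)\Big\rceil ,
\]
and let $\A$ be prePRRFES with this $r$ and $g(l)=\max\{2^{2^l},G\}$. Then, for all $v\in[0,1]$ and $T\ge2$,
\[
\SReg(T,\A,v,\g)\le\Big(rv+\frac{1+\varkappa}{2}\big(2+\max\{2,G\}+\varkappa\big)\Big)(\log_2\log_2T+2)+\frac G2-1 .
\]
\end{theorem}

\subsection{Related work}

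For fixed $\g$, the strategic regret was reduced from $O(\sqrt T)$~\cite{ARS} to $O(\log T\log\log T)$~\cite{MM} and then to $O(\log\log T)$~\cite{WWW}. The matching worst-case lower bound $\Omega(\log\log T)$ is a separate result (\cite{KL} and \cite[Cor.~1]{MM}), which we do not use. Later studies treat several bidders~\cite{D20}, the dependence on $\g$~\cite{HLNW}, and menus in place of posted prices~\cite{Zuo}. Unlike these works, we keep the model and the algorithm of~\cite{D17} and change only the analysis. We know of no proof of Theorem~\ref{th:drutsa} other than Drutsa's. All our comparisons refer to the arXiv text~\cite{D17}, not to its conference version~\cite{D18}.

\section{Regret of weakly consistent pricing}
\label{sec:main}

In this section we first describe the buyer's response to a block and then bound the regret. Throughout, $\A$ is prePRRFES with $g(l)=\max\{2^{2^l},G\}$, where the integers $r,G\ge1$ and a real number $\lambda\ge1$ satisfy
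\begin{align}
\g^r+\g^{r+1}+\dots+\g^{r+G-1}&>1, \label{c1}\\
\sum_{j\ge1}\g^j\min\{1,j/\lambda\}&\le 1+\g+\dots+\g^{r-1}. \label{c2}
\end{align}
Condition~\eqref{c1} says that $G$ purchases after a wait of $r$ rounds are worth more than one purchase now. It forces $G\ge2$. Condition~\eqref{c2} says that, when the gap is at least $\lambda$ increments, rising prices cost a truthful buyer no more than this wait would.

\subsection{Steps and pauses}

Call a block \emph{early} if at least $r+G$ rounds remain when it starts, counting its first round.

\begin{lemma}
\label{lem}
Assume \eqref{c1} and \eqref{c2}, and fix an optimal strategy. Every early block of phase $l$ that starts with a gap $x>0$ is one of the following:
\begin{itemize}
\item a \emph{step}: the buyer accepts the first offer, and $x>\e_l$;
\item a \emph{pause}: he rejects $r$ offers and accepts the remaining offers of the block, and $x<\lambda\e_l$.
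\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:lem}. Both responses leave the gap positive, so the lemma applies again to the next early block.

\subsection{The regret bound}

The steps of a phase cost at most $\lambda(\lambda+1)/2$ in total, and its pause costs at most $rv+\lambda G/2$. The rounds after the last early block are charged in place of a pause. This gives the next theorem, proved in Appendix~\ref{app:general}.

\begin{theorem}
\label{th:general}
Assume \eqref{c1} and \eqref{c2}. Then, for all $v\in[0,1]$ and $T\ge2$,
\begin{equation}
\label{bound}
\SReg(T,\A,v,\g)\le\Big(rv+\frac{\lambda(\lambda+1+G)}{2}\Big)(\log_2\log_2T+2)+\frac G2-1 .
\end{equation}
\end{theorem}

Theorem~\ref{th:drutsa} is the case $\lambda=1+\varkappa$; the substitution is carried out in Appendix~\ref{app:drutsa}.

Several ingredients are inherited. Deleting idle rejections is the argument in the proof of~\cite[Prop.~1]{D17}, waiting and then buying $G$ times is the deviation of~\cite[Prop.~3]{D17}, and counting by phases follows~\cite{KL,WWW,D17}. Bounding the gap at a rejection by a deviation goes back to~\cite{MM}, and deviations to truthful play appear in~\cite{ARS,HLNW}. Three things are done differently from~\cite{D17}.
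\begin{itemize}
\item The game is cut at a time fixed in advance. Every deviation we use then fits before the horizon, and the last phase needs no case analysis.
\item A single invariant, the positive gap, is carried from block to block. It replaces the fact imported from~\cite{WWW} that the buyer never accepts a price above $v$. Pricing trees and their transformation are not needed.
\item A pause is compared with truthful play, whereas~\cite[Prop.~2]{D17} compares it with two purchases. That comparison requires $r>\log_\g(1-\g^2)$, which confines $r$ to a narrow interval and brings in the golden ratio. In contrast, \eqref{c2} holds for every $r\ge1$ once $\lambda$ is large enough.
\end{itemize}

\section{Pricing without penalization rounds}
\label{sec:nopen}

This section is not needed for Theorem~\ref{th:drutsa}. Since $\sum_{j\ge1}j\g^j=\g/(1-\g)^2$, condition~\eqref{c2} holds with $r=1$ and $\lambda=\g/(1-\g)^2$. If $\g>1/2$, then $\lambda>1$ and $\sum_{j\ge1}\g^j>1$, so Theorem~\ref{th:general} gives the following.

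\begin{corollary}
Let $\g\in(1/2,1)$ and choose $G$ with $\g+\dots+\g^G>1$. Then prePRRFES with $r=1$ and $g(l)=\max\{2^{2^l},G\}$ satisfies~\eqref{bound} with $\lambda=\g/(1-\g)^2$. In particular, taking $G=2$, the single algorithm with $r=1$ and $g(l)=2^{2^l}$ has regret $O(\log\log T)$ for each $\g\in\big((\sqrt5-1)/2,1\big)$.
\end{corollary}

Penalization still improves the bound as $\g\to1$. The factor of $\log_2\log_2T$ has order $(1-\g)^{-4}$ here, against $O\big(\frac1{1-\g}\log\frac1{1-\g}\big)$ in Theorem~\ref{th:drutsa} with fixed $\varkappa$.

The threshold $1/2$ cannot be lowered. The reason is the impatience that Drutsa notes after~\cite[Prop.~3]{D17}; the details are in Appendix~\ref{app:half}.

\begin{proposition}
\label{prop:half}
Let $\g\le1/2$, and let $\A$ be a horizon-independent algorithm that never lowers its price. Then there is $v\in(0,1]$ such that $\SReg(T,\A,v,\g)=vT$ for all $T$.
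\end{proposition}

\section{Conclusions}

We derived Drutsa's regret bound for prePRRFES, with its exact constants, from one lemma on the buyer's response to a block. The same argument gives regret $O(\log\log T)$ without penalization rounds, for every discount rate at which non-decreasing prices allow sublinear regret.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem}}
\label{app:lem}

\begin{proof}
Let the block start in round $t$, and put $n:=T-t+1\ge r+G$ and $\e:=\e_l$. By optimality, no change of the decisions from round $t$ on increases
\[
W:=\sum_{j=0}^{n-1}\g^ja_{t+j}(v-p_{t+j}).
\]
The buyer could reject $r$ times, accept $G$ times, and reject from then on. So $W>x>0$ by~\eqref{c1}.

Suppose he first accepts after $k<r$ rejections. If he moves these rejections to the end of the game, he makes the same purchases at the same prices $k$ rounds sooner and gets $\g^{-k}W$. Hence $k=0$. Also $x>\e$, since otherwise no later gap is positive and $W\le x$. The block is a step.

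Suppose he rejects $r$ times. He then accepts in the exploitation rounds, because $x>0$ and these answers affect no price. Had he played truthfully from round $t$, accepting exactly when the gap is positive, he would have earned at least $\max\{0,x-j\e\}$ in round $t+j$, because the price rises by at most $\e$ per round. As gaps never grow,
\[
x\sum_{j=0}^{n-1}\g^j\big(1-\min\{1,j\e/x\}\big)\le W\le x\sum_{j=r}^{n-1}\g^j,
\qquad\text{so}\qquad
\sum_{j=0}^{r-1}\g^j<\sum_{j\ge1}\g^j\min\{1,j\e/x\}.
\]
The last inequality is strict because $n$ is finite. By~\eqref{c2}, it forces $x<\lambda\e$. The block is a pause.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}
\label{app:general}

\begin{proof}
If $v=0$, the regret is at most $0$. Otherwise the first gap is positive, so by Lemma~\ref{lem} and induction every early block is a step or a pause. Call the remaining rounds the \emph{tail}. Phase $l\ge1$ is reached only if $T\ge g(l-1)\ge2^{2^{l-1}}$, so there are at most $\log_2\log_2T+2$ phases.

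\emph{Steps.} The steps of one phase cost at most $\lambda(\lambda+1)/2$. In phase $0$, a step needs a gap above $1/2$, so there is at most one and it costs at most $1$. A phase $l\ge1$ that contains a step follows a pause, so it starts with a gap $x<\lambda\e_{l-1}$. Since $\e_l=\e_{l-1}^2$ and $\e_{l-1}\le1/2$, its steps cost at most
\[
\sum_{k\ge0}\max\{0,x-k\e_l\}\le x+\int_0^{x/\e_l}(x-s\e_l)\,ds=x+\frac{x^2}{2\e_l}\le\frac\lambda2+\frac{\lambda^2}2 .
\]

\emph{Pauses.} A pause ends its phase and costs at most $rv+\lambda g(l)\e_l\le rv+\lambda G/2$, because $g(l)\e_l=\max\{1,G\e_l\}\le G/2$.

\emph{Tail.} The tail has at most $r+G-1$ rounds, so it costs at most
\[
rv+G-1\le(rv+\lambda G/2)+(G/2-1).
\]
If it is nonempty, the phase in which it begins has no pause, and we charge the first bracket to that phase.

Each phase is thus charged at most $rv+\lambda(\lambda+1+G)/2$, and at most $G/2-1$ is left over. This is~\eqref{bound}.
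\end{proof}

\subsection{Proof of Theorem~\ref{th:drutsa}}
\label{app:drutsa}

\begin{proof}
Put $\lambda:=1+\varkappa$, so that $b=1+\g-\g/\lambda$. The hypothesis on $\varkappa$ says that $\g b>1$, and $(1-\g)b<1$, so $r$ and $G$ are positive integers. By their definitions,
\[
\g b<\frac{\g^r}{1-\g}\le b\qquad\text{and}\qquad 1-\g^G\ge\frac1{\g b}.
\]
Multiplying the two lower bounds gives~\eqref{c1}. The left side of~\eqref{c2} is at most
\[
\frac\g\lambda+\frac{\g^2}{1-\g}=\frac1{1-\g}-b\le\frac{1-\g^r}{1-\g},
\]
which gives~\eqref{c2}. Since $G\ge2$, the bound~\eqref{bound} is exactly the claimed one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:half}}
\label{app:half}

\begin{proof}
Let $p$ be the first positive price offered to a buyer who always accepts, with $p:=\infty$ if there is none. Take $v\in(0,1]$ with $v<p$. When the price is $0$, accepting secures a surplus of at least $v$, discounted to the current round. Rejecting yields less than $v\g/(1-\g)\le v$, because the horizon is finite. So the buyer accepts until $p$ is offered or the game ends. From the offer of $p$ on, all prices exceed $v$ and he buys nothing. The revenue is $0$.
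\end{proof}

\end{document}
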